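# Auditing for Machine Unlearning Compliance: A Short Proof of Equilibrium Existence and Uniqueness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Ding, Duan, and Huang model the enforcement of machine unlearning (MU) as a game between an AI operator and an auditor. Their main theorem shows that the game has exactly one Nash equilibrium and characterizes it. Their argument solves both best-response problems and then studies an auxiliary function built from the solutions. In this paper, we prove the theorem with neither the best-response formulas nor the auxiliary function. We take the product of the two actions as the unknown, so that the equilibrium becomes the crossing of a rising exponential and a falling hyperbola. The monotonicity of these two curves gives global optimality, existence, and uniqueness together. The same argument also covers imperfect verification and recovers the unlearning audit paradox.

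## I. Introduction

### A. Background and Motivations

The right to be forgotten allows users to demand deletion of their personal data, and machine unlearning (MU) [2] extends deletion to the models trained on those data. Thorough unlearning lowers model quality, so an AI operator may cut corners unless an auditor is watching.

Lin et al. [1] formalize this conflict as a simultaneous game. The operator chooses an unlearning certification level $\epsilon$, and the auditor chooses an inspection intensity $m$. The regulatory analysis in [1] rests on its Theorem 1, which establishes and characterizes a unique Nash equilibrium (NE). This motivates two questions.

**Question 1.** *Can the theorem be proved directly from the payoffs, without solving for either best response?*

**Question 2.** *Does a direct proof also explain how the equilibrium reacts to deletion requests?*

### B. Challenges

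A direct proof has to deal with two features of the game.

*(1) The operator's payoff is not concave.* Its stationary points must be shown to be globally optimal, over a strategy set that includes $0$ and $\infty$.

*(2) The best responses are awkward to combine.* The operator's is the root of a quadratic equation. The auditor's is first zero, then increasing, and then decreasing. It is therefore not apparent that their graphs meet only once.

### C. Contributions

- *Simpler Equilibrium Proof.* We prove [1, Theorem 1] in full from two first derivatives and the intermediate value theorem. The whole proof is Appendix A, and it uses no result of [1].
- *Short Derivations of Related Results.* A few more lines handle imperfect verification and recover the comparative statics of [1, Lemma 3 and Proposition 3].

Section II discusses earlier work, and Section III recalls the game. Sections IV and V answer Questions 1 and 2, and Section VI concludes. The proofs follow in Appendices A–C.

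## II. Related Work

### A. MU and Its Auditing

Certified unlearning [3], [4] bounds how well an unlearned model can be distinguished from a retrained one. Di et al. [5] use a game against an auditor to design unlearning algorithms, and Sarmasarkar et al. [6] develop empirical audits of such algorithms. These studies do not concern the enforcement game considered here.

The closest work is [1], to which the model, the theorem, and the audit paradox are due. Its proof is the only earlier one we know of. It also ends with a monotone equation in one variable, obtained by comparing the detection probabilities along the two best responses. We keep its focus on detection. However, we make the detection exponent the independent variable, which removes the need to compute the best responses.

### B. Inspection and Aggregative Games

The classical two-action inspection game has a unique mixed equilibrium; see [7] for an account and for continuous variants. Our method comes instead from aggregative games, where each optimality condition is rewritten in terms of a common aggregate of the actions. This idea goes back to Selten [8] and was developed by Cornes and Hartley [9], among others.

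We apply it to the product $m\epsilon$, with one adjustment. The auditor's own action is not monotone in this aggregate, so we express *both* players' conditions through the operator's action. No theorem from this literature is needed.

## III. System Model

This section recalls the game of [1].

### A. AI Operator's MU Decision

The operator (he) picks $\epsilon\in[0,\infty]$, where a smaller value means more thorough unlearning. His model utility is $u(\epsilon)=-G\eta^2/\epsilon$. Here $G>0$ is a model constant, and $\eta\in(0,\eta_{\max}]$ is the proportion of data to be deleted.

### B. Auditor's Inspection Decision

The auditor (she) picks $m\in[0,\infty)$ at unit cost $c>0$. She detects non-compliance with probability

$$\mathrm{Detect}(m,\epsilon)=1-\xi^m e^{-m\epsilon},$$

where $\xi\in(0,1]$ accounts for false alarms and certification failure. Upon detection, the operator pays a fine $p>0$ and must unlearn to a prescribed level $\epsilon_0>0$. As in the main theorem of [1], we take $\xi=1$, except in Proposition 1.

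### C. Game Formulation

The players move simultaneously. The operator maximizes

$$\pi=u(\epsilon)-\bigl(p+u(\epsilon)-u(\epsilon_0)\bigr)\,\mathrm{Detect}(m,\epsilon).$$

The auditor's payoff is $\gamma_1\Pi_c-\gamma_2\epsilon$, where $\gamma_1,\gamma_2>0$ and $\Pi_c=p\,\mathrm{Detect}(m,\epsilon)-cm$. She cannot affect the term $-\gamma_2\epsilon$. As in [1], she therefore ranks her actions by $\Pi_c$, and we apply this ranking also at $\epsilon=\infty$. An NE is a pair $(\epsilon,m)$ of mutual best responses.

Writing $a\triangleq G\eta^2$ and $b\triangleq p+a/\epsilon_0$, the two objectives are

$$\pi=\Bigl(b-\frac a\epsilon\Bigr)e^{-m\epsilon}-b,\qquad \Pi_c=p\bigl(1-e^{-m\epsilon}\bigr)-cm. \tag{1}$$

For each fixed $m$, the values at $\epsilon=0$ and $\epsilon=\infty$ are the limits in $\epsilon$. In particular, nothing is detected when $m=0$.

## IV. Equilibrium Analysis

We first introduce the two curves behind the proof, and then state the theorem and its extension.

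### A. Two Monotone Curves

Call $t=m\epsilon$ the *exposure*: the operator escapes detection with probability $e^{-t}$. For $t>0$, define

$$f(t)\triangleq\frac cp\,e^{t},\qquad g(t)\triangleq\frac ab\Bigl(1+\frac1t\Bigr). \tag{2}$$

Clearly $f$ is strictly increasing and $g$ is strictly decreasing. These curves describe the players' marginal incentives. The auditor wants more inspections when $\epsilon>f(t)$, and the operator wants weaker unlearning when $\epsilon<g(t)$.

### B. Nash Equilibrium

Appendix A proceeds in three steps. It excludes $m=0$, identifies the equilibria with the solutions of $f(t)=\epsilon=g(t)$, and observes that the curves cross once. This gives the main theorem of [1].

**Theorem 1** (Lin et al. [1]). *The game has exactly one NE $(\epsilon^\ast,m^\ast)$. The certification level $\epsilon^\ast$ is the unique solution in $(c/p,\infty)$ of*

$$\left(\Bigl(p+\frac{G\eta^2}{\epsilon_0}\Bigr)\epsilon-G\eta^2\right)\ln\frac{p\epsilon}{c}=G\eta^2, \tag{3}$$

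*and the inspection intensity is*

$$m^\ast=\frac1{\epsilon^\ast}\ln\frac{p\epsilon^\ast}{c}>0. \tag{4}$$

We have made explicit two conditions that the statement in [1] leaves implicit. Neither can be dropped.

- *The range $\epsilon>c/p$.* This is just the requirement $m^\ast>0$. On the interval $(0,\min\{a/b,c/p\})$, the left side of (3) runs from $+\infty$ to $0$. Equation (3) thus has another root there, for which (4) would be negative.
- *The condition $\eta>0$.* With no data to delete, $u\equiv0$, and every pair $(\epsilon,0)$ with $0<\epsilon\le c/p$ is an NE.

For comparison, the argument in [1] first derives the best responses (Propositions 1 and 2 there), which in our notation are

$$\epsilon^\ast(m)=\frac{am+\sqrt{a^2m^2+4abm}}{2bm},\qquad m^\ast(\epsilon)=\max\Bigl\{0,\frac1\epsilon\ln\frac{p\epsilon}{c}\Bigr\}.$$

It then derives a necessary condition for equilibrium, combines the two formulas into an auxiliary function $\mathcal J$, and proves that $\mathcal J$ is monotone. Working with the exposure removes these tasks. At fixed $t$, both first-order conditions are linear in $\epsilon$, so no quadratic arises. Every $t>0$ yields positive actions, so no admissible interval has to be located. The required monotonicity can be read off (2).

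### C. Imperfect Verification

Lin et al. refer to their appendix for the case $\xi<1$. Our proof extends to it with one changed line, as Appendix B shows.

**Proposition 1.** *For every $\xi\in(0,1]$, the game has exactly one NE, and both of its actions are positive and finite.*

## V. Regulatory Implications

We return to $\xi=1$ and address Question 2. The crossing condition $f(t^\ast)=g(t^\ast)$ rearranges to

$$\Bigl(1+\frac1{t^\ast}\Bigr)e^{-t^\ast}=\rho,\qquad\text{where }\ \rho\triangleq\frac{c}{G\eta^2}+\frac{c}{p\epsilon_0}, \tag{5}$$

and the equilibrium actions are

$$\epsilon^\ast=\frac cp\,e^{t^\ast},\qquad m^\ast=\frac pc\,t^\ast e^{-t^\ast}. \tag{6}$$

The deletion volume enters only through the index $\rho$, which falls as $\eta$ grows. This yields the next result, proved in Appendix C.

**Corollary 1** (cf. [1, Lemma 3 and Proposition 3]). *The level $\epsilon^\ast$ and the equilibrium detection probability strictly increase with $\eta$. The intensity $m^\ast$ strictly increases with $\eta$ while $\rho\ge2/e$, and strictly decreases once $\rho\le2/e$.*

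When $2p\epsilon_0>ec$, solving $\rho=2/e$ for $\eta$ gives the threshold found in [1]:

$$\eta_{\rm th}(p)=\sqrt{\frac{pec\,\epsilon_0}{(2p\epsilon_0-ec)\,G}}.$$

The decline of $m^\ast$ beyond this threshold is what Lin et al. call the unlearning audit paradox. Since $\rho=2/e$ corresponds to $t^\ast=1$, its onset has a description free of parameters.

**Observation 1.** *Additional deletion requests reduce the inspection intensity exactly when the equilibrium detection probability has reached $1-1/e$.*

## VI. Conclusion

This paper gives a short proof of the equilibrium theorem of Lin et al. In terms of the exposure $m\epsilon$, one player's optimality condition is a rising curve and the other's is a falling curve. Their single crossing is the equilibrium, and its movement explains the audit paradox. A natural next question is whether a similar reduction applies when heterogeneous operators share one auditing budget.

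## Appendix A: Proof of Theorem 1

*Step 1: No NE has $m=0$.* Against $m=0$, the operator's payoff is $-a/\epsilon$, so his only best response is $\epsilon=\infty$. Against $\epsilon=\infty$, any $m\in(0,p/c)$ gives the auditor $p-cm>0$, whereas $m=0$ gives her $0$.

*Step 2: The equilibrium conditions.* For $m,\epsilon\in(0,\infty)$, differentiating (1) gives

$$\frac{\partial\pi}{\partial\epsilon}=\frac{bm}{\epsilon}\,e^{-m\epsilon}\,\bigl[g(m\epsilon)-\epsilon\bigr],\qquad \frac{\partial\Pi_c}{\partial m}=p\,e^{-m\epsilon}\,\bigl[\epsilon-f(m\epsilon)\bigr]. \tag{7}$$

Since $g$ decreases and $f$ increases, each bracket strictly decreases in the player's own action. Hence a payoff rises before a zero of its bracket and falls after it. Such a zero is therefore the player's unique best response, the endpoints being covered by continuity. In particular, every pair $m,\epsilon\in(0,\infty)$ satisfying

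$$f(m\epsilon)=\epsilon=g(m\epsilon) \tag{8}$$

is an NE.

Conversely, any NE has $m>0$ by Step 1. The first bracket then runs from $+\infty$ to $-\infty$ as $\epsilon$ increases, so it has a zero, and the operator plays it. Both actions are thus interior, so both derivatives vanish and (8) holds.

*Step 3: The crossing.* On $(0,\infty)$, the continuous function $f-g$ strictly increases from $-\infty$ to $+\infty$, so it has exactly one zero $t^\ast$. Hence (8) has exactly one solution,

$$\epsilon^\ast=f(t^\ast),\qquad m^\ast=t^\ast/\epsilon^\ast.$$

Finally, the substitution $\epsilon=f(t)$, that is, $t=\ln(p\epsilon/c)$, is a bijection between $t>0$ and $\epsilon>c/p$. It turns $f(t)=g(t)$ into $(b\epsilon-a)\ln(p\epsilon/c)=a$, which is (3), and it turns $m^\ast=t^\ast/\epsilon^\ast$ into (4). ∎

## Appendix B: Proof of Proposition 1

Put $s=-\ln\xi\ge0$. Step 1 is unchanged. In (7), the operator's derivative is multiplied by $\xi^m>0$, and the auditor's becomes

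$$p\,e^{-m(\epsilon+s)}\bigl[\epsilon+s-f(m\epsilon+ms)\bigr].$$

This bracket still strictly decreases in $m$. By the argument of Step 2, the equilibria are exactly the interior pairs at which both brackets vanish. With $t=m\epsilon>0$, this means $\epsilon=g(t)$, $m=t/g(t)$, and

$$f\Bigl(t+\frac{st}{g(t)}\Bigr)-g(t)=s.$$

Because $g$ is positive and decreasing, $t/g(t)$ increases from $0$. The left side is therefore continuous and strictly increasing from $-\infty$ to $+\infty$, so exactly one $t>0$ solves the equation. ∎

## Appendix C: Proof of Corollary 1

The function $(1+1/t)e^{-t}$ strictly decreases in $t$, and $\rho$ strictly decreases in $\eta$. By (5), $t^\ast$ strictly increases with $\eta$, and so do $\epsilon^\ast=(c/p)e^{t^\ast}$ and the detection probability $1-e^{-t^\ast}$.

Equation (5) also shows that $t^\ast\le1$ if and only if $\rho\ge2/e$. Since $te^{-t}$ strictly increases on $(0,1]$ and strictly decreases on $[1,\infty)$, the claim about $m^\ast$ follows from (6). ∎
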